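\documentclass[11pt,a4paper,leqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{mdframed}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\Pm}{\mathcal{P}_{\min}}
\newcommand{\ov}{\overline{v}}

\title{Inheritance of Convexity for the $\Pm$-Restricted Game:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In a weighted graph, the minimum partition $\Pm$ of a coalition consists of the components that remain when its lightest edges are removed. Skoda characterized the connected weighted graphs on which the $\Pm$-restricted game of every convex game is convex. We give a short and self-contained proof of this characterization. It rests on one condition, which goes back to Grabisch and Skoda: the coalitions in which two given players share a block are closed under intersection. The proof does not require the graph to be connected, and it also yields recognition in quadratic time.
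\end{abstract}

\section{Introduction}

A cooperative game $(N,v)$ gives a worth $v(A)\in\mathbb{R}$ to each coalition $A$ of a finite set $N$ of players, with $v(\emptyset)=0$. When cooperation is constrained, a coalition $A$ may have to split into the blocks of a partition $\mathcal{P}(A)$. Its worth then becomes
\begin{equation}
\ov(A)=\sum_{F\in\mathcal{P}(A)}v(F),
\end{equation}
and $(N,\ov)$ is called the $\mathcal{P}$-restricted game. There is \emph{inheritance of convexity} for $\mathcal{P}$ if $\ov$ is convex whenever $v$ is. In the model of \citet{Myerson77}, the players are the vertices of a graph and the partition is $\mathcal{P}_M(A)$, the set of connected components of $A$. For this model, \citet{NB91} showed that convexity is inherited exactly when the vertices of every cycle form a clique. \citet{GS12} proposed a counterpart for weighted graphs. Their partition $\Pm(A)$ is formed by the components of the subgraph induced by $A$ after its edges of minimum weight have been removed.

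The connected weighted graphs with inheritance of convexity for $\Pm$ were determined by \citet[Proposition~13 and Theorems~20--22]{Sk17b}. They have at most three edge-weights, the edges of non-maximum weight form a star, and the cycles are severely constrained. The proof of necessity there starts from five conditions on stars, paths, cycles, pans and adjacent cycles. These come from the study of a weaker notion, $\mathcal{F}$-convexity, in \citet{Sk19}, and are refined through a series of further configurations. Sufficiency is proved by comparing marginal contributions, separately for each of three families of graphs. To our knowledge, no other proof has been published.

We prove the same characterization without any of these intermediate results. Our starting point is the following \emph{Intersection Condition}: two players who share a block in $\Pm(A)$ and in $\Pm(B)$ also share a block in $\Pm(A\cap B)$. This condition is not new. It restates a criterion of \citet{GS12} for convexity of the restricted unanimity games, recalled in \citet[Theorem~4]{Sk20}, where it is used to obtain necessary conditions for a variant of $\Pm$. Moreover, \citet{Sk17a} proved that unanimity games decide inheritance of convexity for $\Pm$, in a general study based on cyclic intersecting sequences. Closure under intersection also plays a part in earlier work on restricted games \citep{Faigle89,ABL01}.

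The simplification has three sources. First, a telescoping sum shows directly that the Intersection Condition implies inheritance of convexity, so that games can be left out of the rest of the argument. Second, we apply the condition to an edge together with \emph{all} the lighter edges. This gives the star and the bound of three weights in one step. Third, we apply it to the two arcs of a cycle together with all the edges of minimum weight, which gives the constraints on cycles. Connectivity is never used, so the characterization extends to disconnected graphs, for which \citet{Sk17b} gave necessary conditions. We also find that one of the five conditions in the theorem for three weights follows from the other four.

Section~\ref{sec:prelim} contains the notation and two elementary lemmas. In Section~\ref{sec:inh}, we prove that the Intersection Condition is equivalent to inheritance of convexity and derive its consequences for the graph. The characterization is stated and proved in Section~\ref{sec:main}, which ends with disconnected graphs and the recognition problem.

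\section{Preliminary definitions and results}
\label{sec:prelim}

A game $(N,v)$ is \emph{convex} if $v(A\cup B)+v(A\cap B)\ge v(A)+v(B)$ for all $A,B\subseteq N$. Taking $A$ and $B$ disjoint shows that a convex game is superadditive. For $\emptyset\ne S\subseteq N$, the \emph{unanimity game} $u_S$ takes the value $1$ on the supersets of $S$ and $0$ elsewhere. It is convex.

Throughout, $G=(N,E,w)$ is a finite simple graph with real edge-weights, not necessarily connected, and $n=|N|$. An edge $xy$ is identified with the set $\{x,y\}$, and paths and cycles have no repeated vertices. An edge $f$ is \emph{lighter} than an edge $e$ if $w(f)<w(e)$. An edge $e$ is \emph{linked to a vertex $c$ by} an edge $f$ if $c\notin e$ and $f$ joins $c$ to an end-vertex of $e$. A cycle is \emph{complete} in a graph if its vertices are pairwise adjacent in that graph, and a graph is \emph{cycle-complete} if all its cycles are complete in it.

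Let $\sigma_1<\dots<\sigma_k$ be the distinct edge-weights and $E_i$ the set of edges of weight $\sigma_i$. We put
\[
L=E\setminus E_k,\qquad G_1=(N,E\setminus E_1).
\]
Thus $L$ is the set of \emph{non-maximum} edges.

For $A\subseteq N$, let $G_A$ be the induced subgraph and $\sigma(A)$ the least weight of an edge of $G_A$, with $\sigma(A)=+\infty$ if there is none. The blocks of $\Pm(A)$ are the components of the graph formed by $A$ and the edges of $G_A$ of weight greater than $\sigma(A)$. From now on, $\ov$ denotes the $\Pm$-restricted game. If $k\le1$, all blocks are singletons, so $\ov$ is additive and convexity is inherited. We therefore assume $k\ge 2$, which means $L\neq\emptyset$.

We write $x\sim_A y$ if $x$ and $y$ lie in the same block of $\Pm(A)$. For $x\ne y$, this holds if and only if $G_A$ contains an $x$--$y$ path $Q$ and an edge $f$ lighter than every edge of $Q$. We call such a pair $(Q,f)$ a \emph{witness} in $A$. In any witness, $Q$ is a path of $G_1$ and $f\in L$. A witness in $A$ remains one in every larger set, so
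\begin{equation}
\label{eq:mono}
x\sim_A y \text{ and } A\subseteq B \quad\Longrightarrow\quad x\sim_B y .
\end{equation}

The first lemma is taken from \citet{GS12}. We repeat its short proof.

\begin{lemma}
\label{lem:merge}
Let $(N,v)$ be convex, let $D\subseteq N$, and let $F_1,\dots,F_r$ be pairwise disjoint subsets of $N$. Then
\[
v(D\cup F_1\cup\dots\cup F_r)-\sum_{i=1}^r v(F_i)\ \ge\ v(D)-\sum_{i=1}^r v(D\cap F_i).
\]
\end{lemma}

\begin{proof}
Put $D_i=D\cup F_1\cup\dots\cup F_i$. As $D_{i-1}\cap F_i=D\cap F_i$, convexity gives $v(D_i)-v(D_{i-1})\ge v(F_i)-v(D\cap F_i)$. Sum over $i$.
\end{proof}

The second lemma is a standard observation on paths.

\begin{lemma}
\label{lem:paths}
Let $Q$ and $Q'$ be $x$--$y$ paths in a graph $H$, and let $x=z_0,z_1,\dots,z_m=y$ be their common vertices, in the order of $Q$. For $1\le i\le m$, the vertices $z_{i-1}$ and $z_i$ are adjacent in $H$ or lie on a common cycle of $H$. In particular, if $H$ is cycle-complete, then $z_0z_1\cdots z_m$ is a path of $H$.
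\end{lemma}

\begin{proof}
If $z_{i-1}$ and $z_i$ are not adjacent, the subpath of $Q$ between them has inner vertices, none of which is on $Q'$. It forms a cycle with the subpath of $Q'$ between them.
\end{proof}

\section{Inheritance of convexity}
\label{sec:inh}

\begin{mdframed}
\textbf{Intersection Condition.}
\itshape
For all distinct $x,y\in N$ and all $A,B\subseteq N$, if $x\sim_A y$ and $x\sim_B y$, then $x\sim_{A\cap B}y$.
\end{mdframed}

\medskip
By induction, the condition extends to any non-empty family of coalitions.

\begin{theorem}
\label{th:criterion}
For every weighted graph, the following are equivalent:
\begin{enumerate}[1)]
\item Convexity is inherited for $\Pm$.
\item The game $\overline{u_{\{x,y\}}}$ is convex for all distinct $x,y\in N$.
\item The Intersection Condition holds.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly 1) implies 2). The game $\overline{u_{\{x,y\}}}$ equals $1$ at $A$ if $x\sim_A y$, and $0$ otherwise. If it is convex and equals $1$ at $A$ and at $B$, it must equal $1$ at $A\cap B$. Hence 2) implies 3).

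Assume 3), and let $v$ be convex. By superadditivity,
\begin{equation}
\label{eq:refine}
\sum_{R\in\mathcal{R}}v(R)\le\ov(X)\quad\text{for every partition $\mathcal{R}$ of $X$ that refines $\Pm(X)$.}
\end{equation}
Let $A,B\subseteq N$, named so that $\sigma(A)\le\sigma(B)$. Let $B_1,\dots,B_q$ be the blocks of $\Pm(B)$, and put $X_j=A\cup B_1\cup\dots\cup B_j$, with $X_0=A$. Each $B_j$ is connected by edges of weight greater than $\sigma(B)\ge\sigma(A\cup B_j)$. It therefore lies in one block of $\Pm(A\cup B_j)$, and by \eqref{eq:mono} in one block of $\Pm(X_j)$.

Fix $j\ge1$. Let $F_1,\dots,F_r$ be the blocks of $\Pm(X_{j-1})$ that meet $B_j$, and put $\mathcal{R}_j=\{B_j\cap F_1,\dots,B_j\cap F_r\}$. The set $B_j\cup F_1\cup\dots\cup F_r$ and the other blocks of $\Pm(X_{j-1})$ form a partition of $X_j$, which refines $\Pm(X_j)$ by \eqref{eq:mono}. So \eqref{eq:refine} and Lemma~\ref{lem:merge} give
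\[
\ov(X_j)-\ov(X_{j-1})\ \ge\ v(B_j\cup F_1\cup\dots\cup F_r)-\sum_{i=1}^r v(F_i)\ \ge\ v(B_j)-\sum_{R\in\mathcal{R}_j}v(R).
\]
Summing over $j$ and putting $\mathcal{R}=\mathcal{R}_1\cup\dots\cup\mathcal{R}_q$, we get
\begin{equation}
\label{eq:sum}
\ov(A\cup B)-\ov(A)\ \ge\ \ov(B)-\sum_{R\in\mathcal{R}}v(R).
\end{equation}
Now $\mathcal{R}_j$ is a partition of $X_{j-1}\cap B_j=A\cap B_j$, so $\mathcal{R}$ is a partition of $A\cap B$. Two players in the same member of $\mathcal{R}_j$ share a block in each of the coalitions $X_{j-1}$, $A\cup B_j$ and $B$. The intersection of these three coalitions is $A\cap B$. By 3), $\mathcal{R}$ refines $\Pm(A\cap B)$. Hence the sum in \eqref{eq:sum} is at most $\ov(A\cap B)$, and $\ov$ is convex.
\end{proof}

\begin{remark}
\citet{Sk17b} considers only games that vanish on singletons. The games $u_{\{x,y\}}$ are of this kind, so Theorem~\ref{th:criterion} and all that follows hold with or without this convention.
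\end{remark}

\begin{remark}
\label{rem:myerson}
With $\sigma(A)$ replaced by $-\infty$ for all $A$, the same proof applies to $\mathcal{P}_M$. The Intersection Condition for $\mathcal{P}_M$ implies cycle-completeness, as one sees by applying it to the two arcs between two vertices of a cycle. The converse is given by Lemma~\ref{lem:paths}. This recovers the theorem of \citet{NB91}: convexity is inherited for $\mathcal{P}_M$ if and only if the graph is cycle-complete.
\end{remark}

We turn to the consequences of the Intersection Condition, beginning with the weights. The case of two adjacent lighter edges in the next argument corresponds to \citet[Lemma~10]{Sk17b}.

\begin{proposition}
\label{prop:star}
Assume the Intersection Condition and $|L|\ge2$.
\begin{enumerate}
\item Some vertex $c$ belongs to every edge of $L$, and every edge of $E_k$ is linked to $c$ by an edge of $L$.
\item Either $k=2$, or $k=3$ and $|E_1|=1$.
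\end{enumerate}
\end{proposition}

\begin{proof}
Let $e=xy$ be an edge with at least two lighter edges, and let $S$ be the intersection of all the edges lighter than $e$, so that $|S|\le1$. For each lighter edge $f$, the pair $(e,f)$ is a witness in $e\cup f$. Intersecting these sets gives $x\sim_{e\cup S}y$. As $e$ alone contains no witness,
\begin{equation}
\label{eq:S}
S\text{ consists of one vertex, and this vertex is not in }e.
\end{equation}

1. If $e\in E_k$, the lighter edges are those of $L$. So the edges of $L$ have a unique common vertex $c$, and $c\notin e$. The edge $f$ of a witness in $e\cup\{c\}$ belongs to $L$, hence contains $c$ and links $e$ to $c$.

2. If some $e\in L$ had two lighter edges, we would have $c\in S\cap e$, contrary to \eqref{eq:S}. So an edge of weight $\sigma_{k-1}$ has at most one lighter edge, which is the assertion.
\end{proof}

For the cycles, let $K$ be the intersection of all the edges of $E_1$. As $K$ is contained in an edge of $E_1$, no two of its vertices are adjacent in $G_1$.

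\begin{lemma}
\label{lem:arcs}
Assume the Intersection Condition. Let $x\neq y$ lie on a common cycle of $G_1$ and be non-adjacent in $G_1$. Then $x\sim_{\{x,y\}\cup K}y$. Moreover, $x,y\notin K$, and some vertex of $K$ is adjacent to both $x$ and $y$ in $G_1$.
\end{lemma}

\begin{proof}
If $Q$ is one of the two $x$--$y$ arcs of the cycle and $f\in E_1$, then $(Q,f)$ is a witness in $V(Q)\cup f$. The intersection of all these sets is $\{x,y\}\cup K$, which therefore contains a witness. Its path lies in $G_1$, has an inner vertex, and has all its inner vertices in $K$. As no edge of $G_1$ has both ends in $K$, this path is $xzy$ with $z\in K$ and $x,y\notin K$.
\end{proof}

\begin{proposition}
\label{prop:cc}
If the Intersection Condition holds and $|L|\ge2$, then $G_1$ is cycle-complete.
\end{proposition}

\begin{proof}
Suppose that two vertices $x,y$ of a cycle $C$ of $G_1$ are non-adjacent in $G_1$. By Lemma~\ref{lem:arcs}, $x,y\notin K$. By the same lemma, $C$ cannot contain two vertices of $K$, as they would be non-adjacent in $G_1$. So one of the two $x$--$y$ arcs of $C$, say $Q$, avoids $K$.

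The vertex $c$ of Proposition~\ref{prop:star} is in $K$, because $E_1\subseteq L$. Hence all edges of $Q$ are in $E_k$. An edge of $L$ linking one of them to $c$ forms with $Q$ a witness in $V(Q)\cup\{c\}$. Intersecting this set with $\{x,y\}\cup K$ gives a witness in $\{x,y,c\}$. Its path must be $xcy$, so its lighter edge must be $xy$. This is an edge of $L$ that does not contain $c$, a contradiction.
\end{proof}

\begin{lemma}
\label{lem:chordless}
If the Intersection Condition holds and $E_1=\{e_1\}$, then at most one chordless cycle of $G$ contains $e_1$.
\end{lemma}

\begin{proof}
Let $C$ and $C'$ be chordless cycles containing $e_1=ab$. Then $a\sim_{V(C)}b$ and $a\sim_{V(C')}b$, so $V(C)\cap V(C')$ contains a witness for $a$ and $b$. Its path forms a cycle with $e_1$. All vertices of this cycle lie on both $C$ and $C'$, which are chordless, so it equals both.
\end{proof}

\section{Graphs satisfying inheritance of convexity}
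\label{sec:main}

Theorems~\ref{th:many} and~\ref{th:one} below treat the cases $|L|\ge2$ and $|L|=1$, and together form the characterization.

\subsection{Graphs with at least two non-maximum edges}

\begin{theorem}
\label{th:many}
Let $G$ be a weighted graph with $|L|\ge2$. Convexity is inherited for $\Pm$ if and only if the following conditions hold:
\begin{enumerate}
\item Either $k=2$, or $k=3$ and $|E_1|=1$.
\item Some vertex $c$ belongs to every edge of $L$, and every edge of $E_k$ is linked to $c$ by an edge of $L$.
\item $G_1$ is cycle-complete.
\end{enumerate}
\end{theorem}

\begin{proof}
Necessity follows from Theorem~\ref{th:criterion} and Propositions~\ref{prop:star} and~\ref{prop:cc}. For sufficiency, we check the Intersection Condition. Let $(Q,f)$ and $(Q',f')$ be witnesses for $x$ and $y$ in $A$ and in $B$, respectively. As $f,f'\in L$, we have $c\in A\cap B$. By Condition~3 and Lemma~\ref{lem:paths}, $G_1$ has an $x$--$y$ path $R$ with $V(R)\subseteq V(Q)\cap V(Q')$.

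If $c\notin V(R)$, all edges of $R$ are in $E_k$. An edge of $L$ linking one of them to $c$ forms with $R$ a witness in $A\cap B$.

If $c\in V(R)$, each of $Q$ and $Q'$ has an edge incident to $c$. These edges are in $L$ by Condition~2, and they are heavier than $f$ and $f'$, respectively. By Condition~1, $k=3$ and $f=f'$ is the only edge of $E_1$. So $(R,f)$ is a witness in $A\cap B$.
\end{proof}

In particular, inheritance of convexity is impossible with four or more edge-weights \citep[Proposition~13]{Sk17b}. For connected graphs, the next two corollaries are Theorems~20 and~22 of that paper.

\begin{corollary}
\label{cor:two}
Let $k=2$ and $|E_1|\ge2$. Convexity is inherited for $\Pm$ if and only if the following conditions hold:
\begin{enumerate}
\item The edges of $E_1$ have a common vertex $c$, to which every edge of $E_2$ is linked by an edge of $E_1$.
\item $G_1$ is cycle-complete or, equivalently, convexity is inherited for $\mathcal{P}_M$ on $G_1$.
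\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:many} with $L=E_1$, and Remark~\ref{rem:myerson}.
\end{proof}

\begin{corollary}
\label{cor:three}
Let $k=3$. Convexity is inherited for $\Pm$ if and only if the following conditions hold:
\begin{enumerate}
\item $E_1$ consists of a single edge $e_1$.
\item One end-vertex $c$ of $e_1$ belongs to every edge of $E_2$.
\item Every edge of $E_3$ is linked to $c$ by $e_1$ or by an edge of $E_2$.
\item At most one chordless cycle of length $3$ or $4$ contains $e_1$.
\item $G_1$ is cycle-complete.
\end{enumerate}
Condition~4 follows from the other four. Moreover, writing $e_1=ac$, these conditions imply:
\begin{enumerate}
\setcounter{enumi}{5}
\item At most one cycle passes through $a$ without containing $e_1$. If it exists, it is a triangle $azt$ of constant weight $\sigma_3$, and $acz$ is the only triangle containing $e_1$. The edges $ac$, $cz$, $za$ have weights $\sigma_1$, $\sigma_2$, $\sigma_3$, and $za$ is the only edge common to the two triangles.
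\end{enumerate}
\end{corollary}

\begin{proof}
Conditions 1, 2, 3 and 5 are those of Theorem~\ref{th:many}. They imply the Intersection Condition, and hence Condition~4 by Lemma~\ref{lem:chordless}.

Let $C$ be a cycle through $a$ that does not contain $e_1$. It is complete in $G_1$, so it avoids $c$ and all edges of $G_{V(C)}$ are in $E_3$. By Condition~3, every edge of the clique $V(C)\setminus\{a\}$ has an end-vertex adjacent to $c$, which is then a common neighbour of $a$ and $c$. By Condition~4 there is only one such neighbour $z$. So $z$ lies in every edge of this clique, and $C$ is a triangle $azt$. The edge $cz$ is in $E_2$, since no edge of $E_3$ contains $c$. Finally, a second such triangle $azt'$ would give a cycle $atzt'$ of length $4$ through $a$ without $e_1$, which we have just excluded.
\end{proof}

\subsection{Graphs with one non-maximum edge}

Here $k=2$ and $L=E_1=\{e_1\}$, so $K=e_1$. The cycles of constant weight $\sigma_2$ are the cycles of $G_1$. For connected graphs, the equivalence of 1) and 2) below is \citet[Theorem~21]{Sk17b}.

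\begin{theorem}
\label{th:one}
Let $k=2$ and $E_1=\{e_1\}$. The following are equivalent:
\begin{enumerate}[1)]
\item Convexity is inherited for $\Pm$.
\item
\begin{enumerate}[(a)]
\item At most one chordless cycle contains $e_1$, and
\item for every cycle $C$ of constant weight $\sigma_2$, either $C$ is complete in $G$, or some end-vertex $z$ of $e_1$ is adjacent to all vertices of $V(C)\setminus\{z\}$.
\end{enumerate}
\item Any two vertices on a common cycle of $G_1$ are adjacent in $G_1$, or are both adjacent in $G_1$ to the same end-vertex of $e_1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume 1), so that the Intersection Condition holds. Part (a) is Lemma~\ref{lem:chordless}. For (b), let $x,y$ be non-adjacent vertices of $C$. By Lemma~\ref{lem:arcs}, they have a common neighbour $z\in K=e_1$ in $G_1$. Every $t\in V(C)\setminus\{z\}$ lies on a cycle of $G_1$ through $z$. Indeed, take $C$ itself if $z\in V(C)$, and otherwise add $zx$ and $zy$ to an $x$--$y$ arc of $C$ containing $t$. As $z\in K$, Lemma~\ref{lem:arcs} forces $t$ and $z$ to be adjacent.

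Assume 2), and let $C$ be a cycle of $G_1$. If one end-vertex of $e_1$ lies on $C$, its two neighbours on $C$ are outside $e_1$. By (a), they cannot both be adjacent to the other end-vertex. So if $C$ is complete in $G$, it does not contain both ends of $e_1$, and it is complete in $G_1$. If instead $z\in e_1$ is adjacent to all of $V(C)\setminus\{z\}$, then the other end of $e_1$ is not on $C$, and these adjacencies hold in $G_1$. In both cases 3) holds for the vertices of $C$.

Assume 3), and let $(Q,f)$ and $(Q',f')$ be witnesses for $x$ and $y$ in $A$ and in $B$. Then $f=f'=e_1$, so $e_1\subseteq A\cap B$. By Lemma~\ref{lem:paths} and 3), consecutive common vertices of $Q$ and $Q'$ are joined in $G_1$, either directly or through an end of $e_1$. Hence $G_1$ has an $x$--$y$ path inside $A\cap B$, and with $e_1$ it forms a witness. Theorem~\ref{th:criterion} now gives 1).
\end{proof}

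\subsection{Disconnected graphs}

Theorems~\ref{th:many} and~\ref{th:one} apply to disconnected graphs as they stand. The following consequence contains \citet[Proposition~23]{Sk17b}.

\begin{corollary}
Assume that convexity is inherited for $\Pm$. If $|L|\ge2$, all components of $G$ but one are singletons. If $|L|=1$, every component not containing $e_1$ is a singleton or has constant weight $\sigma_2$.
\end{corollary}

\begin{proof}
If $|L|\ge2$, Theorem~\ref{th:many} places every edge in the component of $c$. If $|L|=1$, every edge other than $e_1$ has weight $\sigma_2$.
\end{proof}

\subsection{Complexity analysis}

As in \citet[Section~5.3]{Sk17b}, we test the conditions on cycles by means of biconnected components. We use the following classical facts. Two non-adjacent vertices lie on a common cycle if and only if they belong to the same biconnected component, and two such components share at most one vertex \citep{Whitney32}. The biconnected components can be computed in time linear in the number of vertices and edges \citep{Tarjan72}.

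\begin{proposition}
Let $G$ be given by its weighted adjacency matrix, and let weights be compared in constant time. Then inheritance of convexity for $\Pm$ can be decided in $O(n^2)$ time.
\end{proposition}

\begin{proof}
Scan the matrix, and answer no as soon as a fourth weight appears. If $k\le1$, answer yes. Otherwise compute $E_1$ and $L$. If $|L|\ge2$, the only candidate for $c$ is the common vertex of two arbitrarily chosen edges of $L$, and the answer is no if they are disjoint. Conditions~1 and~2 of Theorem~\ref{th:many} then take constant time per edge.

It remains to test Condition~3 of Theorem~\ref{th:many} if $|L|\ge2$, or statement 3) of Theorem~\ref{th:one} if $|L|=1$. Either amounts to a constant-time test for each pair of vertices in a common biconnected component of $G_1$, and each pair occurs at most once.
\end{proof}

\end{document}
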